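# Where Kernel Interpolation on a Cube Is Least Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we locate the maximum of the power function when a radial kernel interpolates at the vertices of a cube. The error certificate of the algorithm ALKIA-X assumes that this maximum is at the center.

We consider all kernels with a concave decay rate, which include the Matérn kernels with $\nu\ge 1/2$. First, we show that the power function on an $n$-dimensional cube never exceeds the largest center value among the cubes of dimension $1,\dots,n$ with the same edge length. This gives a guaranteed bound at every scale in $\mathcal O(n^2)$ operations. Second, we prove that the center is the unique maximizer if $n\le3$ and, in every dimension, if adjacent vertices have correlation at least $1/2$. This covers all cubes that ALKIA-X generates with its published parameters.

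Finally, we show that the assumption is nevertheless false for every Matérn kernel with $\nu\ge1/2$. For edge length $c\sqrt{n/(2\nu)}$ and large $n$, it fails if $c_-<c<c_+$ and holds if $c<c_-$ or $c>c_+$. The thresholds do not depend on $\nu$. The lower one is $c_-\approx1.116$, and $c_+\approx1.219$ is twice the logarithm of the tribonacci constant.

## Notations

| Symbol | Meaning |
|---|---|
| $\mathcal X=[-1,1]^n$, $X=\{-1,1\}^n$ | rescaled cube and its vertices |
| $\Delta$ | edge length before rescaling, in units of the length scale |
| $K_X$, $k_X(x)$ | covariance matrix and covariance vector |
| $P_X$, $Q=1-P_X^2$ | power function and explained variance |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $\mathrm{Bin}(N,p)$ | binomial distribution |
| $T\approx1.8393$ | tribonacci constant, the real root of $T^3=T^2+T+1$ |

# 1 Introduction

This chapter explains the question, reviews what is known about it, and lists the results.

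## 1.1 Motivation

Tokmak [1] introduced ALKIA-X to approximate nonlinear model predictive controllers with a guaranteed error. The algorithm divides the domain into cubes and interpolates on each cube from its $2^n$ vertices. It accepts a cube if the power function at the center, multiplied by a bound on the reproducing kernel Hilbert space (RKHS) norm, is below the tolerance.

This test presupposes that the center maximizes the power function. That property is Assumption 3 in [1] and remains Assumption 2 in the journal version [2]. It is plausible, since the center is the point farthest from the samples. However, the center is also equally close to all $2^n$ samples, and this effect grows with the dimension. We therefore ask for which dimensions and edge lengths the center is the worst point, and what bound is available when it is not.

## 1.2 Related Work

**Localized kernel interpolation.** The closest result is [1, Proposition 2]. It treats the squared-exponential (SE) kernel under the additional hypothesis that the power function is quasi-concave. This hypothesis fails for $n\ge2$ (cf. Remark 2). For the Matérn kernel, which is used in the experiments, [1] and [2] support the assumption with two-dimensional plots. The subsequent work [3] concerns the other factor of the certificate, the RKHS norm.

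**Error bounds.** The classical estimates of the power function insert suitable weights into its variational characterization [4], [5]. We use the same principle. Those estimates give the order in the fill distance, but they do not locate the maximum.

**Kriging designs.** The squared power function is the simple kriging variance. In geostatistics, the maximum kriging variance is computed numerically to select a grid spacing [6]. Reference [7] obtains exact results on planar grids for the separable exponential covariance, for which $Q$ is a product of univariate functions. Radial Matérn kernels have no such product structure. To our knowledge, the assumption has been neither proved nor refuted for them in any dimension $n\ge2$.

**Tensorization.** Our main proof establishes an inequality on two points and extends it to the cube with Minkowski's inequality. This scheme comes from the work of Bonami [8] and Beckner [9] on hypercontractivity. The two-point inequality needed here is a different one.

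## 1.3 Contributions

Our first contribution is an upper bound on the power function for every dimension and edge length (cf. Theorem 1). It reduces a nonconcave maximization problem involving a $2^n\times2^n$ matrix to the comparison of $n$ explicit numbers.

Moreover, we prove that the center is the unique maximizer if $n\le3$, if the cube is small, or if the cube is large (cf. Theorem 2). This removes the assumption from the guarantees of ALKIA-X for its published kernel and parameters (cf. Corollary 1).

Finally, we show that some restriction is necessary. For Matérn kernels in high dimensions, we determine both endpoints of the range of edge lengths in which the assumption fails (cf. Theorem 3).

## 1.4 Outline

Chapter 2 fixes the setting. Chapter 3 derives the general bound, and Chapter 4 gives conditions under which the center attains it. Chapter 5 treats high dimensions, and Chapter 6 concludes.

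# 2 Background on Kernel Interpolation

In this chapter, we introduce the class of kernels and the quantities that appear in the bounds.

**Assumption 1.** *The kernel $k(x,x')=\widetilde k(\|x-x'\|)$ is continuous and strictly positive definite on $\mathbb R^n$, with $\widetilde k>0$ and $\widetilde k(0)=1$.*

**Assumption 2.** *The decay rate $-\widetilde k'/\widetilde k$ exists on $(0,\infty)$ and is nonnegative and concave.*

Both assumptions hold for $\widetilde k(r)=\exp(-r^\gamma)$ with $1\le\gamma\le2$, and they are preserved under products and changes of the length scale. The Matérn kernel is
$$\widetilde k(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\rho^\nu K_\nu(\rho)=\mathbb E\exp\Big(-\frac{\rho^2}{4\Xi}\Big),\qquad \rho=\sqrt{2\nu}\,r,\tag{2.1}$$
where $\Xi$ is gamma distributed with shape $\nu$ and scale one. Its decay rate with respect to $\rho$ is $H_\nu=K_{\nu-1}/K_\nu$.

**Lemma 1.** *Let $\nu\ge1/2$. Then $H_\nu$ is concave, $0\le H_\nu\le1$, and $H_\nu(\rho)\to1$ as $\rho\to\infty$. In particular, Assumption 2 holds.*

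*Proof.* The representation of Grosswald [10] and Ismail [11] states that
$$H_\nu(\rho)=\frac2\pi\int_0^\infty\frac{\rho}{\rho^2+t^2}\,\omega(t)\,dt,\qquad \omega(t)=\frac{2}{\pi t\,(J_\nu(t)^2+Y_\nu(t)^2)}.$$
For $\nu\ge1/2$, the function $\omega$ is nondecreasing with limit one [12, Section 13.74]. With $t_z=\inf\{t>0:\omega(t)>z\}$, we obtain
$$H_\nu(\rho)=\frac2\pi\int_0^1\arctan(\rho/t_z)\,dz,$$
where $\arctan(\rho/0)=\pi/2$. All claims follow. ■

We map a cube of edge length $\Delta$ to $\mathcal X=[-1,1]^n$. The kernel becomes $\varphi(\|x-x'\|^2)$, and we define
$$\varphi(s)=\widetilde k\Big(\frac{\Delta\sqrt s}{2}\Big),\qquad H(r)=-\frac{d}{dr}\ln\varphi(r^2),\qquad \eta(s)=\frac{H(\sqrt s)}{\sqrt s}=-2(\ln\varphi)'(s).$$
The function $H$ is nonnegative, concave, and not identically zero on $(0,\infty)$. Hence it is positive and nondecreasing, and it is an infimum of functions $\alpha+\beta r$ with $\alpha,\beta\ge0$. Consequently, $\eta$ is nonincreasing and $\ln\varphi$ is convex.

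The power function is given by $P_X^2=1-Q$ with $Q(x)=k_X(x)^\top K_X^{-1}k_X(x)$. The Cauchy–Schwarz inequality yields
$$Q(x)\ge\frac{(w^\top k_X(x))^2}{w^\top K_Xw}\qquad\forall w\ne0.\tag{2.2}$$
For integers $m\ge0$, we set
$$Z_m(z)=\sum_{j=0}^m\binom mj\varphi(4j)z^j,\qquad D_m=2^{-m}Z_m(1),\qquad R_m=\frac{\varphi(m)^2}{D_m}.\tag{2.3}$$
The constant vector $k_X(0)$ is an eigenvector of $K_X$ with eigenvalue $Z_n(1)$ [1, Proposition 1]. Therefore $Q(0)=R_n$. Likewise, $\sqrt{1-R_m}$ is the center value of the power function for the $m$-dimensional cube.

# 3 Guaranteed Bound on the Power Function

In this chapter, we bound the power function without assuming where it is largest. Section 3.1 uses exponential weights in (2.2) to treat large cubes. For all other cubes, we use multilinear weights together with the inequality of Section 3.2. Section 3.3 states the resulting algorithm, and Section 3.4 proves its correctness (cf. Theorem 1).

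## 3.1 Exponential Weights

**Lemma 2.** *Let Assumption 1 hold. Let $A,\tau>0$ satisfy $\varphi(s)^2\ge Ae^{-\tau(s-n)}$ for all $s\ge0$. Then, for all $x\in\mathcal X$,*
$$Q(x)\ge\frac{2^nA\,(e^{-\tau}\cosh2\tau)^{\|x\|^2}}{Z_n(z_\tau(x))},\qquad z_\tau(x)=1-\Big(1-\frac1{\cosh2\tau}\Big)\frac{\|x\|^2}{n}.\tag{3.1}$$

*Proof.* Choose $w_v=\exp(\tau x^\top v)$ for $v\in X$, and let $C_i=\cosh(2\tau x_i)$. Since $\|x-v\|^2=n+\|x\|^2-2x^\top v$, we have
$$w^\top k_X(x)\ge\sqrt A\,e^{-\tau\|x\|^2/2}\,2^n\prod_iC_i.$$
Grouping pairs of vertices by the set $I$ of coordinates in which they differ gives
$$w^\top K_Xw=2^n\Big(\prod_iC_i\Big)\sum_{I\subseteq\{1,\dots,n\}}\varphi(4|I|)\prod_{i\in I}C_i^{-1}.$$

Let $C=\cosh2\tau$. The function $y\mapsto\ln\cosh(2\tau\sqrt y)$ is concave, so $C_i\ge C^{x_i^2}$. It follows that $C_i^{-1}\le1-(1-C^{-1})x_i^2$. By Maclaurin's inequality,
$$\sum_{|I|=j}\prod_{i\in I}C_i^{-1}\le\binom nj z_\tau(x)^j.$$
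Inserting these estimates into (2.2) proves (3.1). ■

Under Assumption 2, the tangent of $\ln\varphi$ at $s=n$ permits the choice $A=\varphi(n)^2$ and $\tau=\eta(n)$. Thus,
$$\frac{Q(x)}{Q(0)}\ge(e^{-\tau}\cosh2\tau)^{\|x\|^2}\frac{Z_n(1)}{Z_n(z_\tau(x))},\qquad\tau=\eta(n).\tag{3.2}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\eta(n)\ge\ln T$. Then the center is the unique maximizer of $P_X$ on $\mathcal X$.*

*Proof.* With $y=e^\tau$, it holds that
$$e^{-\tau}\cosh2\tau-1=\frac{(y-1)(y^3-y^2-y-1)}{2y^3}.\tag{3.3}$$
This is nonnegative for $y\ge T$. For $x\ne0$, we have $z_\tau(x)<1$, so (3.2) gives $Q(x)>Q(0)$. ■

## 3.2 Two-point Inequality

Linear interpolation at $x\in[0,1]$ from the nodes $\pm1$ puts the weights $(1\pm x)/2$ on the distances $1\mp x$. The following lemma compares this with a random coordinate that lies on a node with probability $x^2$ and at the midpoint otherwise.

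**Lemma 3.** *Let $h:[0,2]\to\mathbb R$ be continuous, concave, and nondecreasing, with $0\le h(y)\le y$. Let $f(y)=f(0)\exp(-\int_0^yh)$ with $f(0)>0$. Then, for all $x\in[0,1]$,*
$$\frac{1+x}2f(1-x)+\frac{1-x}2f(1+x)\ge\sqrt{x^2f(0)^2+(1-x^2)f(1)^2}.\tag{3.4}$$

*Proof.* **Part 1:** We first rewrite the claim. We may assume $0<x<1$, $f(1)=1$, and $h\not\equiv0$. Set
$$u=1-x^2,\qquad v=x^2u,\qquad w=2\int_0^1h\in(0,1].$$
Let $L(y)=\alpha+\beta y$ have the same integrals as $h$ over $[1-x,1]$ and over $[1,1+x]$. The concave function $h-L$ vanishes inside both intervals, so $h\le L$ on $[0,1-x]$. The number $\mu=L(1)$ is the mean of $h$ on $[1-x,1+x]$, so $0\le\mu\le1$.

Define $g\ge0$ by
$$\frac{ug}2=\int_0^{1-x}(L-h)=\mu-\frac\beta2-\frac w2,\tag{3.5}$$
and let
$$U(t)=\ln(\cosh xt+x\sinh xt)-x^2t,\qquad W(t)=\tfrac12\big(\ln(u+x^2e^t)-x^2t\big).$$
We have $f(1\mp x)=\exp(\pm\mu x-\beta x^2/2)$ and $f(0)^2=e^w$. Taking logarithms and using (3.5), we see that (3.4) is equivalent to
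$$U(\mu)+\frac{vg}2\ge W(w).\tag{3.6}$$

**Part 2:** Next, we compare $U$ and $W$. Both functions and their first derivatives vanish at zero, and
$$U''(t)=\frac{v}{(\cosh xt+x\sinh xt)^2},\qquad W''(t)=\frac{ve^t}{2(u+x^2e^t)^2}.$$
For $t\ge0$, the function $U''$ is positive and decreasing. Hence $U$ is increasing, and $U(t)/t^2$ is decreasing and at most $v/2$.

A termwise comparison of the power series shows that $\cosh xt+x\sinh xt\le u+x^2e^t$. Thus $W''\le e^tU''/2$. Chebyshev's integral inequality on $[0,w]$ with the weight $w-t$ gives
$$W(w)\le\frac{e^w-1-w}{w^2}\,U(w)\le\frac{U(w)}{1+d},\qquad d:=1-\frac{2w}3.\tag{3.7}$$
The last step uses $(j+2)!\ge2\cdot3^j$. If $\mu\ge w$, then (3.6) follows. From now on, let $\varepsilon:=w-\mu>0$.

**Part 3:** We show that
$$\varepsilon\le\min\{w/2,\,1/3\}.\tag{3.8}$$
Write $h_1=h(1)$. Concavity and monotonicity give $2\mu\ge\int_0^2h\ge w/2+h_1$, so $\varepsilon\le3w/4-h_1/2$. Since $h_1\ge w/2$, we obtain $\varepsilon\le w/2$.

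On $[0,1]$, we have $h(y)\le\min\{y,h_1\}$, so $w\le2h_1-h_1^2$. Therefore $\varepsilon\le h_1-3h_1^2/4\le1/3$.

**Part 4:** We show that $gd\ge\varepsilon^2$. By (3.5), $\alpha=\varepsilon+ug>0$. Let $b=1-\beta=\alpha+1-\mu\ge\alpha$. On $[0,1-x]$, it holds that $L-h\ge\max\{0,\alpha-by\}$. We claim that
$$g\,(ub+x^2\alpha)\ge\alpha^2.\tag{3.9}$$

Put $z=(1-x)b/\alpha\ge1-x$. If $z\ge1$, then $ug\ge\alpha^2/b$. Together with $ub+x^2\alpha\ge ub$, this gives (3.9). If $z<1$, then $ug\ge(1-x)\alpha(2-z)$, and hence
$$g\,(ub+x^2\alpha)\ge\alpha^2\,\frac{(2-z)\big((1+x)z+x^2\big)}{1+x}.$$
The fraction is concave in $z$ and equals one at $z=1-x$ and at $z=1$. This proves (3.9).

Substituting $\alpha=\varepsilon+ug$ and $b=\alpha+1-w+\varepsilon$ into (3.9) yields
$$\varepsilon^2\le g\big(u(1-w)+x^2ug+x^2\varepsilon\big)\le g\max\{1-w+g,\ \varepsilon\}.$$
If $g\le w/3$, the maximum is at most $d$, because $\varepsilon\le1/3\le d$. If $g>w/3$, then
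$$gd>\frac{w(3-2w)}9\ge\min\{w/2,\,1/3\}^2\overset{(3.8)}{\ge}\varepsilon^2.$$

**Part 5:** Parts 2 and 4 and the Cauchy–Schwarz inequality give
$$U(\mu)+\frac{vg}2\ge\frac{U(w)}{w^2}\Big(\mu^2+\frac{\varepsilon^2}{d}\Big)\ge\frac{U(w)}{w^2}\cdot\frac{(\mu+\varepsilon)^2}{1+d}=\frac{U(w)}{1+d}\overset{(3.7)}{\ge}W(w),$$
i.e., (3.6) holds. ■

## 3.3 Pseudo Algorithm

Algorithm 1 can replace the evaluation at the center in [1, Algorithm 1]. It needs $\mathcal O(n)$ kernel evaluations and $\mathcal O(n^2)$ arithmetic operations.

**Algorithm 1** Guaranteed bound on the power function

**Require:** $\widetilde k$, $\Delta$, $n$

1. **for** $m=1,\dots,n$ **do**
2. $\quad D_m\leftarrow2^{-m}\sum_{j=0}^m\binom mj\widetilde k(\Delta\sqrt j)$
3. $\quad R_m\leftarrow\widetilde k(\Delta\sqrt m/2)^2/D_m$ ▷ Center of the $m$-dimensional cube
4. **end for**
5. **return** $\max_{1\le m\le n}\sqrt{1-R_m}$

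## 3.4 Theoretical Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then, for every $n\ge1$ and $\Delta>0$,*
$$\max_{x\in\mathcal X}P_X(x)\le\max_{1\le m\le n}\sqrt{1-R_m}.$$
*If $R_m>R_n$ for all $1\le m<n$, then the center is the unique maximizer of $P_X$ on $\mathcal X$.*

*Proof.* If $\eta(n)>1$, both claims follow from Proposition 1, since $\ln T<1$. Otherwise, let $m_0\le n$ be the smallest positive integer with $\kappa:=\eta(m_0)\le1$.

**Part 1:** We modify the kernel at short distances so that Lemma 3 applies. Let
$$\hat\varphi(s)=\begin{cases}\varphi(m_0)\,e^{\kappa(m_0-s)/2},&s\le m_0,\\ \varphi(s),&s\ge m_0.\end{cases}$$
Convexity of $\ln\varphi$ gives $\hat\varphi\le\varphi$. The decay rate of $\hat\varphi(r^2)$ is $\hat H(r)=\min\{H(r),\kappa r\}$, which is an infimum of functions $\alpha+\beta r$ with $\alpha,\beta\ge0$.

Fix $s\ge0$ and let $f(y)=\hat\varphi(s+y^2)$. Its decay rate is
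$$h(y)=\frac{y\,\hat H(\sqrt{s+y^2})}{\sqrt{s+y^2}}\le y.$$
This is an infimum of the concave nondecreasing functions $\alpha y/\sqrt{s+y^2}+\beta y$. Hence Lemma 3 applies to $f$ for every $s\ge0$.

**Part 2:** Let $\hat R_m=\hat\varphi(m)^2/D_m$, so that $\hat R_m=R_m$ for $m\ge m_0$. We show that
$$\hat R_0>\hat R_1>\dots>\hat R_{m_0}=R_{m_0}.\tag{3.10}$$
For $1\le m\le m_0$, we have $\hat R_{m-1}/\hat R_m=e^\kappa D_m/D_{m-1}$.

If $m_0\ge2$, the monotonicity of $H$ gives
$$\kappa\ge\eta(m_0-1)\sqrt{1-1/m_0}>1/\sqrt2>\ln2.$$
Since $D_m\ge D_{m-1}/2$, (3.10) follows.

If $m_0=1$, concavity gives $-\ln\varphi(4)=\int_0^2H\le2H(1)=2\kappa$. Thus $D_1=(1+\varphi(4))/2>\sqrt{\varphi(4)}\ge e^{-\kappa}$. Since $D_0=1$, (3.10) holds again.

**Part 3:** By symmetry, let $x\in[0,1]^n$. Let $V$ be a random vertex with independent coordinates and mean $x$, and choose $w_v=\mathbb P(V=v)$ in (2.2). Let $B_1,\dots,B_n\in\{0,1\}$ be independent of each other and of $V$, with $\mathbb P(B_i=1)=1-x_i^2$. Set $Y_i=|V_i-x_i|$ and $M_l=B_1+\dots+B_l$.

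We claim that, for $0\le l\le n$,
$$\mathbb E\,\hat\varphi(s+Y_1^2+\dots+Y_l^2)\ge\big(\mathbb E\,\hat\varphi(s+M_l)^2\big)^{1/2}\qquad\forall s\ge0.\tag{3.11}$$
The case $l=0$ is trivial. For $l\ge1$, we apply the induction hypothesis, Minkowski's inequality, and Lemma 3, in this order:
$$\begin{aligned}
\mathbb E\,\hat\varphi(s+Y_1^2+\dots+Y_l^2)&\ge\mathbb E_{Y_l}\Big(\mathbb E_{M_{l-1}}\hat\varphi(s+M_{l-1}+Y_l^2)^2\Big)^{1/2}\\
&\ge\Big(\mathbb E_{M_{l-1}}\big(\mathbb E_{Y_l}\hat\varphi(s+M_{l-1}+Y_l^2)\big)^2\Big)^{1/2}\\
&\ge\big(\mathbb E\,\hat\varphi(s+M_{l-1}+B_l)^2\big)^{1/2}.
\end{aligned}$$
This proves (3.11). With $M=M_n$ and $\varphi\ge\hat\varphi$, it follows that $(w^\top k_X(x))^2\ge\mathbb E\,\hat\varphi(M)^2$.

**Part 4:** Two independent copies of $V$ differ in coordinate $i$ with probability $(1-x_i^2)/2$. The number of differing coordinates therefore has the law of a $\mathrm{Bin}(M,1/2)$ variable. Hence $w^\top K_Xw=\mathbb E D_M$, and
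$$Q(x)\overset{(2.2)}{\ge}\frac{\mathbb E[D_M\hat R_M]}{\mathbb E[D_M]}\overset{(3.10)}{\ge}\min_{1\le m\le n}R_m.$$

If $R_m>R_n$ for all $1\le m<n$, then $\hat R_m>R_n$ for all $0\le m<n$. For $x\ne0$, we have $\mathbb P(M<n)>0$, and thus $Q(x)>R_n=Q(0)$. ■

# 4 Maximum at the Center

By Theorem 1, the center is the maximizer whenever the center value increases with the dimension. Section 4.1 proves an inequality for the binomial distribution. Section 4.2 deduces the required monotonicity from it (cf. Theorem 2).

## 4.1 Binomial Inequality

Let $\delta_j=\sqrt{j+1}-\sqrt j$. For $p\in[0,1/2]$, set $\omega_0=1/2+p$ and $\omega_j=1$ for $j\ge1$, and define
$$F_N(p)=\mathbb E[\omega_J\delta_J],\qquad J\sim\mathrm{Bin}(N,p).$$

**Lemma 4.** *It holds that $F_N(p)<2\delta_N$ if $N\in\{1,2\}$ and $p\in[0,1/2]$, or if $N\ge3$ and $p\in[1/3,1/2]$.*

*Proof.* **Part 1:** For $N=1$,
$$F_1(p)=\tfrac12+(\tfrac12+\delta_1)p-p^2<0.71<2\delta_1.$$
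For $N=2$, we use $p^3\le p^2/2$ and obtain
$$F_2(p)=\tfrac12+2\delta_1p-(\tfrac32+2\delta_1-\delta_2)p^2+p^3\le\tfrac12+0.83p-1.5p^2<0.62<2\delta_2.$$

**Part 2:** Let $N\ge3$ and $p\ge1/3$. Since $\delta_j$ is decreasing, differentiation gives
$$F_N'(p)\le(1-p)^{N-1}\big(1-p-N(\tfrac12+p-\delta_1)\big)<0.$$
It thus suffices to consider $p=1/3$. For $N\le6$, direct evaluation gives the following rounded values.

| $N$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $F_N(1/3)$ | 0.512 | 0.452 | 0.405 | 0.369 |
| $2\delta_N$ | 0.536 | 0.472 | 0.427 | 0.393 |

**Part 3:** Let $N\ge7$. Define $\gamma_j=\int_0^1(1-t^2)^jdt$, which satisfies $\gamma_j/\gamma_{j-1}=2j/(2j+1)$. The inequality $\delta_j/\delta_{j-1}\le2j/(2j+1)$ is equivalent to
$$\sqrt{j-1}+\sqrt j\le\frac{4j}{\sqrt{j+1}+\sqrt{j-1}},$$
which holds because the right-hand side is at least $2\sqrt j$. Hence $\delta_j/\gamma_j$ is nonincreasing, and its limit is $1/\sqrt\pi$ by Wallis' formula. Since $\delta_1/\gamma_1<0.622$, we have
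$$\gamma_j/\sqrt\pi\le\delta_j\le0.622\,\gamma_j\qquad\forall j\ge1.$$

Moreover, $\mathbb E\gamma_J=\int_0^1(1-t^2/3)^Ndt\le\sqrt3\,\gamma_N$. Therefore,
$$F_N(1/3)\le0.622\sqrt3\,\gamma_N+(\tfrac56-0.622)(2/3)^N.$$
The ratio $(2/3)^N/\gamma_N$ is nonincreasing and is below $0.184$ at $N=7$, where $\gamma_7=2048/6435$. Thus,
$$F_N(1/3)<1.12\,\gamma_N<2\gamma_N/\sqrt\pi\le2\delta_N.\qquad■$$

## 4.2 Theoretical Analysis

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that*

1. *$n\le3$, or*
2. *$\widetilde k(\Delta)\ge1/2$, or*
3. *$\eta(n)\ge\ln T$.*

*Then the center is the unique maximizer of $P_X$ on $\mathcal X$.*

*Proof.* The third case is Proposition 1. In the other cases, it suffices by Theorem 1 to show that $R_N>R_{N+1}$ for $1\le N<n$.

**Part 1:** Define
$$d_j=\ln\frac{\varphi(4j)}{\varphi(4j+4)}=\int_{2\sqrt j}^{2\sqrt{j+1}}H,\qquad y(d)=\ln\frac2{1+e^{-d}}=\int_0^d\frac{dt}{1+e^t},$$
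and $p=1/(1+e^{d_0})<1/2$. The sequence $d_j$ is nonincreasing. Since $e^{-d_0}=\widetilde k(\Delta)$, the second case means that $p\ge1/3$. Thus Lemma 4 applies in both cases.

Let $\pi$ be the distribution on $\{0,\dots,N\}$ that is proportional to $\binom Nj\varphi(4j)$. Pascal's rule gives $D_{N+1}/D_N=\sum_j\pi_je^{-y(d_j)}$. The likelihood ratio of $\pi$ to $\mathrm{Bin}(N,p)$ is proportional to $\varphi(4j)e^{jd_0}$, which is nondecreasing. Hence $\pi$ stochastically dominates $J\sim\mathrm{Bin}(N,p)$. With Jensen's inequality,
$$\ln\frac{D_N}{D_{N+1}}\le\sum_j\pi_j\,y(d_j)\le\mathbb E\,y(d_J)\le\tfrac12\,\mathbb E[\omega_Jd_J].\tag{4.1}$$
The last step uses $y(d_j)\le d_j/2$ for $j\ge1$. For $j=0$, it uses the trapezoidal bound $y(d_0)\le d_0(1/2+p)/2$, which holds since the integrand of $y$ is convex.

**Part 2:** Let $L(r)=\alpha+\beta r$ agree with $H$ at $\sqrt N$ and $\sqrt{N+1}$. Then $H\ge L$ between these points and $H\le L$ elsewhere. In particular, $\alpha,\beta\ge0$ and $\alpha+\beta>0$.

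With $\varepsilon=\int_{\sqrt N}^{\sqrt{N+1}}(H-L)\ge0$, we have $d_j\le2\alpha\delta_j+2\beta+\varepsilon$ for all $j$. Using (4.1), Lemma 4, and $\mathbb E\omega_J<1$, we obtain
$$\ln\frac{D_N}{D_{N+1}}\le\alpha F_N(p)+\beta\,\mathbb E\omega_J+\frac\varepsilon2<2\alpha\delta_N+\beta+2\varepsilon=\ln\frac{\varphi(N)^2}{\varphi(N+1)^2},$$
i.e., $R_N>R_{N+1}$. ■

**Corollary 1.** *Let $k$ be the Matérn kernel with $\nu=3/2$, and let $\Delta\le0.96$. Denote the interpolant of $f$ by $h_X$ and the RKHS norm by $\|\cdot\|_k$. Then, in every dimension,*
$$\sup_{\|f\|_k\le\overline\Gamma}\ \max_{x\in\mathcal X}|f(x)-h_X(x)|=\overline\Gamma\,P_X(0)=\overline\Gamma\sqrt{1-R_n}.$$

*Proof.* We have $\widetilde k(\Delta)=(1+\sqrt3\Delta)e^{-\sqrt3\Delta}>1/2$, so Theorem 2 applies. The claim follows since $P_X(x)$ is the norm of the functional $f\mapsto f(x)-h_X(x)$ [5, Chapter 11]. ■

In [1], the local cubes have $\Delta=1/(\sqrt2\,C_\ell(M-1))$, where $C_\ell=0.8$ and $M\ge2$ is the number of samples per axis. Hence $\Delta<0.89$. In [2], they have $\Delta\le1/2$. For this kernel, the center assumption can therefore be dropped from [1, Theorems 3 and 4] and [2, Proposition 2] in every dimension. Their assumptions on the RKHS norm are still needed.

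# 5 Failure Window in High Dimensions

For Matérn kernels, Theorem 2 leaves out the edge lengths between a constant and a multiple of $\sqrt n$. In this chapter, we determine what happens at the scale $\sqrt n$. Section 5.1 defines the two thresholds, Section 5.2 proves that they are exact (cf. Theorem 3), and Section 5.3 discusses the hypotheses.

## 5.1 Thresholds

Let $S(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$. For $c>0$ and $\mu\ge0$, define
$$\Phi_{c,\mu}(\theta)=S(\theta)-c\sqrt\theta-\mu\theta,\qquad G(c,\mu)=\max_{\theta\in[0,1]}\Phi_{c,\mu}(\theta)\ge0,\qquad G(c)=G(c,0).$$
Furthermore, set
$$c_+=2\ln T,\qquad\Lambda(c)=\frac{(c_+-c)^2}{2c_+},\qquad r(c)=\frac{\ln2-c-G(c)}{c^2}.$$

The exponent $G(c)$ measures the redundancy among the samples, which reduces the information available at the center. The exponent $\Lambda(c)$ measures how much smaller $\|k_X(x)\|^2$ can be away from the center. The lower threshold is the value at which the two are equal.

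**Lemma 5.**

(a) *There is a $c_0\in(1.1,1.16)$ such that $G(c)>0$ if and only if $c<c_0$.*

(b) *If $c\ge1$ and $G(c,\mu)>0$, every maximizer of $\Phi_{c,\mu}$ exceeds $1/5$.*

(c) *If $c<c_0$, every maximizer $\theta$ of $\Phi_{c,0}$ satisfies $2(1-\theta)<e^{c/2}$.*

(d) *If $c\le1$, then $r(c)<\inf_{b\ge1.1}r(b)$.*

(e) *There is a $c_-\in(1.1,c_0)$ such that $G>\Lambda$ on $[1,c_-)$ and $G<\Lambda$ on $(c_-,c_+)$.*

*Proof.* If $G(c,\mu)>0$, every maximizer $\theta$ is interior and hence stationary. Evaluating $\Phi_{c,\mu}-\theta\Phi_{c,\mu}'$ there gives
$$G(c,\mu)=-\ln(1-\theta)-\tfrac c2\sqrt\theta.\tag{5.1}$$
Thus $\chi(\theta)>c$, where $\chi(\theta)=-2\ln(1-\theta)/\sqrt\theta$ is increasing. Since $\chi(1/5)<0.998$, (b) follows.

For $\mu=0$, stationarity means that $c=\sigma(\theta):=2\sqrt\theta\ln\frac{1-\theta}\theta$. The function $\sigma$ is decreasing on $[1/5,1)$, and $\sigma(1/4)=\ln3$.

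(a) The threshold is $c_0=\sup_\theta S(\theta)/\sqrt\theta\ge2S(1/4)>1.12$. Suppose that $G(c)>0$ for $c=1.151>\chi(1/4)$. Then $\theta>1/4$ and $c=\sigma(\theta)<\ln3$, a contradiction.

(c) For $c\ge1$, (b) gives $2(1-\theta)<1.6<e^{1/2}$. Now let $c<1$. Maximizers can only increase as $c$ decreases, so $\theta>1/5$. Since $\sigma(\theta)=c<\ln3$, we even have $\theta>1/4$. Therefore $\ln\frac{1-\theta}\theta<c$, and $2(1-\theta)<2/(1+e^{-c})<e^{c/2}$.

(d) The function $G$ is convex, and $G'(c)=-\sqrt\theta$ almost everywhere. By (5.1) and (c),
$$r'(c)=\frac{c-2\ln(2(1-\theta))}{c^3}>0$$
almost everywhere on $(0,c_0)$. Thus $r$ is strictly increasing on $(0,c_0]$. For $b\ge c_0$,
$$r(b)=\frac{\ln2-b}{b^2}\ge-\frac1{4\ln2}>-0.361.$$
On the other hand, $r(1)\le\ln2-1-\Phi_{1,0}(1/4)<-0.369$.

(e) By (b), $(G-\Lambda)'\le-1/\sqrt5+(c_+-1)/c_+<0$ almost everywhere on $[1,c_0]$. Moreover, $G(1.1)\ge\Phi_{1.1,0}(1/4)>0.012>\Lambda(1.1)$, while $G=0<\Lambda$ on $[c_0,c_+)$. ■

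Solving $G(c)=\Lambda(c)$ numerically gives $c_-\approx1.116$. The proof below uses only Lemma 5.

## 5.2 Theoretical Analysis

**Theorem 3.** *Let $k$ be the Matérn kernel with $\nu\ge1/2$. Fix $c>0$, and let $\Delta=c\sqrt{n/(2\nu)}$. For all sufficiently large $n$, depending on $c$ and $\nu$, the following holds.*

1. *If $c<c_-$ or $c>c_+$, then the center is the unique maximizer of $P_X$ on $\mathcal X$.*
2. *If $c_-<c<c_+$, then the center $x$ of some proper face of $\mathcal X$ satisfies $P_X(x)>P_X(0)$.*

*Proof.* **Part 1:** We collect the asymptotics. The argument in (2.1) that corresponds to $\varphi(s)$ is $\rho=\frac c2\sqrt{ns}$. Lemma 1 gives
$$\varphi(s)^2\ge e^{-c\sqrt{ns}},\qquad\ln\varphi(s)^2=-c\sqrt{ns}+o(n),\qquad\eta(s)=\frac c2\sqrt{\frac ns}\,H_\nu(\rho),\tag{5.2}$$
where the error term is uniform in $s\in[0,4n]$. In particular, $\eta(n)\le c/2$ and $\eta(n)\to c/2$. The case $c>c_+$ thus follows from Proposition 1.

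Let $b_m=c\sqrt{n/m}$. By Stirling's formula, the $j$-th term of $Z_m(e^{-\mu})$ equals $\exp(m\Phi_{b_m,\mu}(j/m)+o(n))$, uniformly in $1\le m\le n$, $0\le j\le m$, and $\mu\ge0$. Hence,
$$\ln Z_m(e^{-\mu})=mG(b_m,\mu)+o(n),\qquad\ln R_m=nc^2r(b_m)+o(n).\tag{5.3}$$
For $m=n$, this reads
$$\ln Q(0)=n\big(\ln2-c-G(c)\big)+o(n).\tag{5.4}$$

Let $\theta_m(z)=zZ_m'(z)/(mZ_m(z))$, which is the mean of $j/m$ under the normalized terms of $Z_m(z)$. Consider any sequence with $n\to\infty$, $b_m\to b<\infty$, and $z\to e^{-\mu}$. The normalized terms then concentrate near the maximizers of $\Phi_{b,\mu}$, so
$$\liminf\theta_m(z)\ge\min\operatorname{argmax}\Phi_{b,\mu}.\tag{5.5}$$

**Part 2:** Let $c\le1$. We verify the condition of Theorem 1. Since $\binom{m-1}j=\binom mj(1-j/m)$, we have $D_{m-1}/D_m=2(1-\theta_m(1))$. Uniformly over all $m\le n$ with $b_m\le1.1$, it follows from (5.2) that
$$\ln\frac{R_{m-1}}{R_m}=\frac{b_m}2-\ln\big(2(1-\theta_m(1))\big)+o(1).$$
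By (5.5), Lemma 5(c), and compactness of $[c,1.1]$, this is positive for all such $m$ once $n$ is large. Thus $R_m>R_n$ whenever $m<n$ and $b_m\le1.1$.

For $b_m>1.1$, the inequality $R_m>R_n$ follows from (5.3) and Lemma 5(d). Hence the center is the unique maximizer.

**Part 3:** Let $1<c<c_-$. The function $G(c,\cdot)$ is continuous, nonincreasing, and tends to zero. By Lemma 5(e), we can fix $\mu_0>0$ with
$$0<G(c,\mu_0)<G(c)-\Lambda(c).\tag{5.6}$$
Let $\tau=\eta(n)$ and $x\ne0$. We distinguish two cases.

First, suppose that $z_\tau(x)\ge e^{-\mu_0}$. By (5.5), Lemma 5(b), and compactness, $\theta_n\ge1/5$ on $[e^{-\mu_0},1]$ for large $n$. Integrating $d\ln Z_n/d\ln z=n\theta_n$ gives $Z_n(z)\le z^{n/5}Z_n(1)$ on this interval. With (3.2) and $\ln z\le z-1$, we obtain
$$\ln\frac{Q(x)}{Q(0)}\ge\|x\|^2\Big(\ln\cosh2\tau-\tau+\frac15\Big(1-\frac1{\cosh2\tau}\Big)\Big).$$
The factor multiplying $\|x\|^2$ is increasing for $\tau\ge1/2$ and exceeds $0.004$ at $\tau=1/2$. Since $\tau\to c/2>1/2$, we have $Q(x)>Q(0)$.

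Second, suppose that $z_\tau(x)<e^{-\mu_0}$. Let $\tau_+=\ln T=c_+/2>\tau$. The arithmetic–geometric mean inequality gives
$$c\sqrt{ns}\le\frac{c^2n}{2c_+}+\frac{c_+s}2=n\big(c+\Lambda(c)\big)+\tau_+(s-n).\tag{5.7}$$
By (5.2), Lemma 2 applies with $\tau_+$ and $A=e^{-n(c+\Lambda(c))}$. Moreover, $e^{-\tau_+}\cosh2\tau_+=1$ by (3.3), and $z_{\tau_+}(x)\le z_\tau(x)<e^{-\mu_0}$. Therefore, uniformly in these $x$,
$$\ln Q(x)\ge n\big(\ln2-c-\Lambda(c)-G(c,\mu_0)\big)+o(n).$$
By (5.4) and (5.6), this exceeds $\ln Q(0)$ for large $n$.

**Part 4:** Let $c_-<c<c_+$. Set
$$\xi_*=\frac1{1+T^4},\qquad\gamma=\frac{1-(c/c_+)^2}{1-4\xi_*}.$$
Since $c>1.1$, we have $0<\gamma<0.28$. Let $x$ have $l=\lfloor\gamma n\rfloor$ coordinates equal to one and all others equal to zero.

Exactly $2^{n-l}\binom li$ vertices have squared distance $n-l+4i$ from $x$. Thus $\ln\|k_X(x)\|^2=n\max_{[0,1]}\Psi+o(n)$, where
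$$\Psi(\xi)=(1-\gamma)\ln2+\gamma S(\xi)-c\sqrt{1-\gamma+4\gamma\xi}.$$
This function is concave, because
$$\Psi''\le-4\gamma\big(1-c\gamma(1-\gamma)^{-3/2}\big)<0.$$
At $\xi_*$, the square root equals $c/c_+$ and $S'(\xi_*)=2c_+$. Hence $\Psi'(\xi_*)=0$, and $\xi_*$ is the maximizer. Using the equality case of (5.7) and $S(\xi_*)-2c_+\xi_*=\ln(1+T^{-4})$, we find
$$\Psi(\xi_*)=\ln2-c-\Lambda(c)+\gamma\ln\frac{T+T^{-3}}2=\ln2-c-\Lambda(c),$$
since $T^4+1=2T^3$.

It remains to bound the smallest eigenvalue of $K_X$. By (2.1),
$$K_X=\mathbb E\begin{pmatrix}1&q\\q&1\end{pmatrix}^{\otimes n},\qquad q=\exp\Big(-\frac{c^2n}{4\Xi}\Big).$$
Therefore,
$$\lambda_{\min}(K_X)\ge\mathbb E(1-q)^n\ge\mathbb P(\Xi\le1)\,(1-e^{-c^2n/4})^n,$$
which is bounded away from zero. It follows that
$$\ln Q(x)\le\ln\frac{\|k_X(x)\|^2}{\lambda_{\min}(K_X)}\le n\big(\ln2-c-\Lambda(c)\big)+o(n).$$
By Lemma 5(e), $\Lambda(c)>G(c)$. Comparison with (5.4) gives $Q(x)<Q(0)$ for large $n$, i.e., $P_X(x)>P_X(0)$. ■

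## 5.3 Discussion

Since $\eta(n)\to c/2$, Theorem 3 shows that the constant $\ln T$ in Theorem 2 cannot be lowered. It also shows that the maximum over $m$ in Theorem 1 cannot be replaced by the term $m=n$. Inside the window, $P_X(0)$ is exponentially close to one by (5.4). The failure thus refutes the general statement, but it occurs on cubes that are too large for accurate approximation.

**Remark 1.** Assumption 2 cannot be omitted, even for small squares. For $n=2$, $e_1=(1,0)^\top$, and $\lambda=1+2\varphi(4)+\varphi(8)$, diagonalizing $K_X$ gives
$$Q(0)=\frac{4\varphi(2)^2}\lambda,\qquad Q(e_1)=\frac{(\varphi(1)+\varphi(5))^2}\lambda+\frac{(\varphi(1)-\varphi(5))^2}{1-\varphi(8)}.$$
For a Matérn kernel with $\nu<1$, we have $\varphi(s)=1-\epsilon s^\nu+o(\epsilon)$ as $\Delta\to0$, where $\epsilon$ is a positive multiple of $\Delta^{2\nu}$. Hence,
$$Q(e_1)-Q(0)=\epsilon\big(2^{1+\nu}-1-5^\nu+8^{-\nu}(5^\nu-1)^2\big)+o(\epsilon).$$
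For $\nu=1/10$, the coefficient of $\epsilon$ is below $-0.006$. The midpoint of an edge is then worse than the center on all sufficiently small squares.

**Remark 2.** For the SE-kernel $\widetilde k(r)=e^{-r^2}$, we have $R_m=\cosh(\Delta^2/2)^{-m}$. By Theorem 1, the center is the unique maximizer for all $n$ and $\Delta$. This is the conclusion of [1, Proposition 2], although the quasi-concavity assumed there fails for $n\ge2$.

Indeed, $Q(x)=\prod_iQ_1(x_i)$, where the univariate factor satisfies $Q_1(1-t)=1-Ct^2+\mathcal O(t^3)$ with $C>0$. At the points $(1-2t,1,1,\dots,1)$ and $(1,1-2t,1,\dots,1)$, we thus have $P_X^2=4Ct^2+\mathcal O(t^3)$. At their midpoint, the value is only $2Ct^2+\mathcal O(t^3)$.

# 6 Summary and Outlook

We asked where interpolation from the vertices of a cube is least accurate. For kernels with a concave decay rate, the power function is bounded by the center values of the cubes of dimension at most $n$ (cf. Chapter 3). The center is the unique maximizer in dimensions up to three and on small cubes in every dimension, which justifies the test used by ALKIA-X (cf. Chapter 4). For Matérn kernels in high dimensions, the maximum leaves the center in a narrow window of edge lengths, whose endpoints we determined (cf. Chapter 5).

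Theorem 3 does not decide the two cases $c=c_\pm$, and it does not identify the exact maximizer inside the window. The smallest dimension in which a Matérn kernel with $\nu\ge1/2$ violates the assumption also remains open. By Theorem 2, it is at least four. Algorithm 1 provides a valid bound in all of these cases.
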